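\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the minimax bound for\\ geodesic kNN regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesic kNN regression averages the $k$ responses that are nearest in a graph
built from $n$ labeled and $m$ unlabeled points. Moscovich, Jaffe and Nadler
showed that for a Lipschitz function on an unknown $d$-dimensional manifold,
its mean squared error at a point is at most $cn^{-2/(2+d)}$ plus a term
exponentially small in $n+m$. We give a short, self-contained proof of this
theorem for both distance-cutoff and symmetric nearest neighbor graphs.
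The proof applies Chebyshev's inequality to the number of labeled points in one
fixed ball. It needs neither the Isomap approximation theorems nor moment
bounds for nearest neighbor distances. The constant $c$ is explicit, and does
not depend on the graph parameter or on how the manifold is embedded.
\end{abstract}

\section{Introduction}

Unlabeled examples are often much cheaper than labeled ones, and many learning
methods try to exploit them \citep{Chapelle2006}. Their value can be quantified
when the predictors lie on a $d$-dimensional manifold in $\R^D$ along which the
response varies slowly. As the number $n$ of labels grows, supervised methods
already adapt to $d$ \citep{BickelLi2007,Kpotufe2011}. For fixed $n$,
\citet{Goldberg2009} conjectured that enough unlabeled points make the problem
as easy as regression in $\R^d$.

\citet{MJN2017} confirmed this for Lipschitz functions, using the geodesic kNN
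regressor. Their proof imports the Isomap theorems \citep{Bernstein2000}, by
which, with high probability, all graph distances are within a factor
$1\pm\delta$ of the manifold distances. It then proceeds through four lemmas.
The error at the query $x$ is split at the nearest sample point $x^*$, and the
error at $x^*$ is split into three more terms. The labeled sample is
partitioned into $k$ blocks, as in \citet[Chapter~6]{Gyorfi2002}. Finally,
second moments of nearest neighbor distances are bounded by integrating their
tails.

Two points need care on this route. The point $x^*$ is nearest in the Euclidean
metric rather than the manifold metric. Also, both $x^*$ and the Isomap event,
on which one conditions, depend on the labeled sample. The closest later work
we know of, by \citet{Qiu2024}, bounds the integrated risk for responses in a
metric space. It avoids $x^*$ by changing the estimator, and it relies on the
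graph distance estimates of \citet{AriasCastro2019}.

In this paper we prove the theorem for the original estimator without these
steps. The idea is that the variance of a $k$-point average is already of order
$1/k$, so an event of probability $O(1/k)$ can be discarded at no cost in the
rate. By Chebyshev's inequality, this covers the event that a fixed ball around
$x$, of mass at least $2k/n$, holds fewer than $k$ labeled points. When the
ball does hold $k$ of them and the sample is dense, a deterministic argument
places all the selected neighbors in a ball ten times larger. This bounds the
bias. No probability is ever computed about $x^*$, and there is no conditioning
on a good event.

The individual tools are known. Balls of mass proportional to $k/n$ are
standard in nearest neighbor theory \citep{Kpotufe2011,Chaudhuri2014}, and
\citet{Reeve2017} showed that approximate neighbors can retain minimax
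classification rates. Covering the manifold by balls and moving a subdivided
geodesic onto the sample are ideas of \citet{Bernstein2000}; see also
\citet{AriasCastro2019}. We need only crude forms of these geometric arguments
and prove them in full.

Section~\ref{sec:method} defines the regressor. Section~\ref{sec:analysis}
lists the assumptions and proves the theorem.

\section{Regression with geodesic distances}\label{sec:method}

Let $X_1,\dots,X_N\in\R^D$ be the sample points, where $N=n+m$, $n\ge1$ and
$m\ge0$. The first $n$ carry responses $Y_1,\dots,Y_n$. For any point $z$,
write $z^*$ for the sample point nearest to $z$ in Euclidean distance. All ties
are broken by index. The regressor of \citet{MJN2017} is computed at a query
$x$ in three steps.
\begin{enumerate}
\item Form an undirected graph $G$ on the sample. The \emph{distance-cutoff
rule} joins points at Euclidean distance at most $r$. The \emph{symmetric
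$K$NN rule} joins two points if either is among the $K$ Euclidean nearest
neighbors of the other.
\item Weight each edge by its Euclidean length. Let $d_G$ be the shortest-path
distance, which is infinite between different components.
\item Let $I\subseteq\{1,\dots,n\}$ index the $k$ labeled points with the
smallest values of $d_G(x^*,X_i)$, and output
\begin{equation}\label{eq:estimator}
  \hat f(x)=\frac1k\sum_{i\in I}Y_i .
\end{equation}
\end{enumerate}
As in the original proof, exactly $k$ responses are averaged.
Remark~\ref{rem:fewer} covers the variant that omits unreachable points.

\section{Statistical analysis}\label{sec:analysis}

The benchmark is $n^{-2/(2+d)}$, the minimax mean squared error for Lipschitz
regression in $\R^d$ \citep{Gyorfi2002}. We work under the assumptions of
\citet{MJN2017}, which we now recall.

\subsection{Notation and prerequisites}\label{sec:notation}

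Let $\M\subseteq\R^D$ be a compact smooth manifold of dimension $d\ge1$;
boundaries and corners are allowed. Write $d_\M$ for its intrinsic distance,
$\Delta$ for its intrinsic diameter, and
$B_z(t)=\{u\in\M: d_\M(z,u)<t\}$. The manifold is geodesically convex: any
$u,v\in\M$ are joined by a geodesic of length $d_\M(u,v)$.

The sample is i.i.d.\ from a probability measure $\mu$ with a density on $\M$.
For some $Q,R>0$,
\begin{equation}\label{eq:mass}
  \mu(B_z(t))\ge Qt^d\qquad\text{for all } z\in\M,\ 0<t\le R .
\end{equation}
The responses are $Y_i=f(X_i)+\eta_i$, where the $\eta_i$ are i.i.d.\
$\mathcal N(0,\sigma^2)$ and independent of the sample points. The function $f$
is $L$-Lipschitz with respect to $d_\M$. Hence $f_D:=\max f-\min f\le L\Delta$.

Two parameters, possibly infinite, describe the embedding
\citep{Bernstein2000}. The \emph{minimal radius of curvature} $r_0$ is the
largest number such that $\|\ddot\gamma\|\le1/r_0$ for every unit-speed
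geodesic $\gamma$. The \emph{minimal branch separation} $s_0>0$ is the largest
number such that $\|u-v\|<s_0$ implies $d_\M(u,v)\le\pi r_0$. We use them only
through the inequality
\begin{equation}\label{eq:chord}
  d_\M(u,v)\le2\|u-v\|\qquad\text{for } u,v\in\M \text{ with } \|u-v\|<s_0 .
\end{equation}
To check it, let $\ell=d_\M(u,v)\le\pi r_0$ and let
$\gamma:[-\ell/2,\ell/2]\to\M$ be a unit-speed geodesic from $u$ to $v$. Then
$\langle\dot\gamma(s),\dot\gamma(0)\rangle
=1-\frac12\|\dot\gamma(s)-\dot\gamma(0)\|^2\ge1-s^2/(2r_0^2)$.
Integrating over $s$ gives
\[
  \|v-u\|\ge\langle v-u,\dot\gamma(0)\rangle
  \ge\ell\Big(1-\frac{\ell^2}{24r_0^2}\Big)\ge\frac\ell2 .
\]
This is a weak form of the Minimum Length Lemma of \citet{Bernstein2000}. A
similar calculus proof, credited to B.~Solomon, appears in \citet{Trosset2020}.

\subsection{Main result}

The following is Theorem~1 of \citet{MJN2017}, with the leading constant and
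the choice of $K$ made explicit.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:notation}, let
$k=\lceil n^{2/(2+d)}\rceil$ and build $G$ by either
\begin{itemize}
\item the distance-cutoff rule with any fixed $0<r<s_0$, or
\item the symmetric $K$NN rule with $K=\lfloor\kappa N\rfloor$, for any fixed
$0<\kappa<\inf_{z\in\M}\mu(B_z(s_0/2))$. This infimum is positive by
Eq.~\eqref{eq:mass}.
\end{itemize}
Then for every $x\in\M$, $n\ge1$ and $m\ge0$,
\begin{equation}\label{eq:main}
  \E\big[(\hat f(x)-f(x))^2\big]
  \le c\,n^{-\frac{2}{2+d}}+c'e^{-c''(n+m)}f_D^2 .
\end{equation}
Here $c',c''>0$ depend only on $\M$, $\mu$ and $r$ (or $\kappa$), and
\[
  c=\sigma^2+2L^2\Delta^2+L^2\big(100+\Delta^2/R^2\big)(4/Q)^{2/d}.
\]
\end{theorem}

\begin{proof}
Let $t=(2k/(Qn))^{1/d}$ and let $Z$ be the number of labeled points in
$B_x(t)$. If $t\le R$, then $Z$ is binomial with mean $\lambda\ge2k$ and
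variance at most $\lambda$, so Chebyshev's inequality gives
$\Pr[Z<k]\le\lambda/(\lambda/2)^2\le2/k$. If $t>R$, then $t^2/R^2>1$. In both
cases,
\begin{equation}\label{eq:count}
  \Pr[Z<k]\le\frac2k+\frac{t^2}{R^2}.
\end{equation}

The set $I$ is determined by the sample points, so averaging over the noise
gives
\[
  \E\big[(\hat f(x)-f(x))^2\big]=\frac{\sigma^2}{k}+\E[b^2],
  \qquad b:=\frac1k\sum_{i\in I}\big(f(X_i)-f(x)\big).
\]
Lemmas~\ref{lem:ball} and~\ref{lem:event} below provide an event $A$ with
$\Pr[A^c]\le c'e^{-c''N}$, on which $Z\ge k$ forces $X_i\in B_x(10t)$ for all
$i\in I$. Thus $|b|\le10Lt$ on $A\cap\{Z\ge k\}$, while $|b|\le f_D$ always.
Therefore
\[
  \E\big[(\hat f(x)-f(x))^2\big]
  \le\frac{\sigma^2}{k}+100L^2t^2
  +f_D^2\Big(\frac2k+\frac{t^2}{R^2}\Big)+c'e^{-c''N}f_D^2 .
\]
Since $n^{2/(2+d)}\le k\le2n^{2/(2+d)}$, we have $1/k\le n^{-2/(2+d)}$ and
$t^2\le(4/Q)^{2/d}n^{-2/(2+d)}$. Using $f_D\le L\Delta$ in the third term gives
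Eq.~\eqref{eq:main}.
\end{proof}

\begin{remark}
The original theorem also requires $r<(2/\pi)r_0\sqrt{24\delta}$, which is not
needed here. Its leading constant depends on $\delta$ and on the same
quantities $L,\sigma,d,Q,R,\Delta$ as ours. Its exponential term, like ours,
depends on the graph parameter. For the symmetric rule it asserts the bound for
a suitable $K$, referring to Theorem~C of \citet{Bernstein2000}, where $K$ is
likewise proportional to the sampling intensity.
\end{remark}

\begin{remark}\label{rem:fewer}
If fewer than $k$ labeled points can be reached from $x^*$, one may prefer to
average only those, and to output $Y_1$, say, if there are none. On $A$ this
changes nothing, because the proof of Lemma~\ref{lem:ball}, with $t>\Delta$,
joins $x^*$ to every labeled point. Off $A$, given the sample points, the
squared bias is still at most $f_D^2$ and the variance is at most $\sigma^2$.
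The bound therefore grows by at most
$\sigma^2c'e^{-c''N}\le\sigma^2c'/(c''n)$, and Eq.~\eqref{eq:main} holds with
$c+\sigma^2c'/c''$ in place of $c$.
\end{remark}

It remains to prove the two lemmas. Given $0<r<s_0$, let $A$ be the event that
\begin{enumerate}
\item[(a)] $\|z-z^*\|\le r/3$ for every $z\in\M$;
\item[(b)] any two sample points at Euclidean distance at most $r$ are adjacent
in $G$;
\item[(c)] every edge of $G$ is shorter than $s_0$.
\end{enumerate}
For the distance-cutoff rule, $r$ is the cutoff. For the symmetric $K$NN rule,
$r$ is chosen in Lemma~\ref{lem:event}.

\begin{lemma}\label{lem:ball}
Let $t>0$. If $A$ holds and $B_x(t)$ contains at least $k$ labeled points, then
$X_i\in B_x(10t)$ for all $i\in I$.
\end{lemma}

\begin{proof}
Let $v$ be a labeled point in $B_x(t)$. Then $\|x-x^*\|\le\|x-v\|<t$.
Put $h=r/3$ and $j=\lceil t/h\rceil$, and cut a shortest path from $x$ to $v$
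into $j$ equal arcs, with endpoints $x=z_0,z_1,\dots,z_j=v$. Each arc is
shorter than $h$. By (a), consecutive terms of the sequence
$x^*=z_0^*,z_1^*,\dots,z_j^*=v$ are at most $3h=r$ apart, so by (b) they are
equal or adjacent. By the triangle inequality,
\[
  d_G(x^*,v)\le d_\M(x,v)+\|x-x^*\|+2h(j-1)<t+t+2t=4t .
\]
There are at least $k$ such points $v$, so $d_G(x^*,X_i)<4t$ for every
$i\in I$. Now go from $x$ straight to $x^*$, and then along a shortest path of
$G$ to $X_i$. The total length is less than $5t$, and by (a) and (c) each step
is shorter than $s_0$. Applying Eq.~\eqref{eq:chord} to each step gives
$d_\M(x,X_i)<10t$.
\end{proof}

\begin{lemma}\label{lem:event}
For the distance-cutoff rule, $\Pr[A^c]\le c'e^{-c''N}$, where $c',c''>0$
depend only on $\M,\mu,r$. For the symmetric $K$NN rule, the same bound holds
for some $r,c',c''$ that depend only on $\M,\mu,\kappa$.
\end{lemma}

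\begin{proof}
Cover $\M$ by finitely many balls $B_z(r/6)$, say $J$ of them. Their least mass
$p$ is positive by Eq.~\eqref{eq:mass}. If each contains a sample point, then
(a) holds. So (a) fails with probability at most $Je^{-pN}$. For the
distance-cutoff rule, (b) and (c) hold by definition and we are done.

For the symmetric $K$NN rule we fix two more finite covers of $\M$. The first
consists of relatively open sets $U$ with $\mu(U)<\kappa$; it exists because
$\mu$ has no atoms. By the Lebesgue number lemma, we can choose $0<r<s_0$ so
that for every $u\in\M$ the set $\{z\in\M:\|z-u\|\le r\}$ lies in some $U$. The
second consists of balls $W=B_z(s_0/2)$, which satisfy $\mu(W)>\kappa$.

Suppose that each $U$ contains at most $\kappa N$ sample points. Then every
vertex has fewer than $K$ others within distance $r$, and is joined to all of
them. This is (b). Suppose also that each $W$ contains more than $\kappa N$
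sample points. Then every vertex has at least $K$ others at distance less than
$s_0$, which gives (c). By the inequality of \citet{Hoeffding1963}, the
supposition about any one set $S$ of these covers fails with probability at
most $e^{-2(\mu(S)-\kappa)^2N}$. Adding these finitely many bounds to
$Je^{-pN}$ completes the proof.
\end{proof}

\begin{remark}
The proof shows what the unlabeled points contribute. Under the distance-cutoff
rule, Lemma~\ref{lem:ball} holds without (a) whenever $t\le r/2$. Indeed,
$\|x-x^*\|<t<s_0$, and every labeled point in $B_x(t)$ is within $2t\le r$ of
$x^*$, so it equals $x^*$ or is adjacent to it. Replacing $R$ by
$\min\{R,r/2\}$ in the proof of Theorem~\ref{thm:main} therefore gives
Eq.~\eqref{eq:main} with no exponential term, even for $m=0$, and without
Lemma~\ref{lem:event}. The price is a constant of order $r^{-2}$, which is
large when $\M$ nearly touches itself. The unlabeled points remove this
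dependence from $c$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Arias-Castro and Le~Gouic(2019)]{AriasCastro2019}
Arias-Castro, E. and Le~Gouic, T. (2019).
Unconstrained and curvature-constrained shortest-path distances and their
approximation. \emph{Discrete \& Computational Geometry}, 62:1--28.
arXiv:1706.09441.

\bibitem[Bernstein et~al.(2000)]{Bernstein2000}
Bernstein, M., de~Silva, V., Langford, J.~C., and Tenenbaum, J.~B. (2000).
Graph approximations to geodesics on embedded manifolds. Technical report
accompanying Tenenbaum, de~Silva and Langford, \emph{Science}, 290:2319--2323.

\bibitem[Bickel and Li(2007)]{BickelLi2007}
Bickel, P.~J. and Li, B. (2007).
Local polynomial regression on unknown manifolds. In \emph{Complex Datasets and
Inverse Problems}, IMS Lecture Notes--Monograph Series 54, pages 177--186.

\bibitem[Chapelle et~al.(2006)]{Chapelle2006}
Chapelle, O., Sch\"olkopf, B., and Zien, A., editors (2006).
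\emph{Semi-Supervised Learning}. MIT Press.

\bibitem[Chaudhuri and Dasgupta(2014)]{Chaudhuri2014}
Chaudhuri, K. and Dasgupta, S. (2014).
Rates of convergence for nearest neighbor classification. In \emph{Advances in
Neural Information Processing Systems 27}, pages 3437--3445.

\bibitem[Goldberg et~al.(2009)]{Goldberg2009}
Goldberg, A.~B., Zhu, X., Singh, A., Xu, Z., and Nowak, R. (2009).
Multi-manifold semi-supervised learning. In \emph{AISTATS}, pages 169--176.

\bibitem[Gy\"orfi et~al.(2002)]{Gyorfi2002}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002).
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kpotufe(2011)]{Kpotufe2011}
Kpotufe, S. (2011).
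$k$-NN regression adapts to local intrinsic dimension. In \emph{Advances in
Neural Information Processing Systems 24}. arXiv:1110.4300.

\bibitem[Moscovich et~al.(2017)]{MJN2017}
Moscovich, A., Jaffe, A., and Nadler, B. (2017).
Minimax-optimal semi-supervised regression on unknown manifolds. In
\emph{AISTATS}, pages 933--942. arXiv:1611.02221.

\bibitem[Qiu et~al.(2024)]{Qiu2024}
Qiu, R., Yu, Z., and Lin, Z. (2024).
Semi-supervised Fr\'echet regression. arXiv:2404.10444.

\bibitem[Reeve and Brown(2017)]{Reeve2017}
Reeve, H.~W.~J. and Brown, G. (2017).
Minimax rates for cost-sensitive learning on manifolds with approximate nearest
neighbours. In \emph{Algorithmic Learning Theory}. arXiv:1803.00310.

\bibitem[Trosset and Buyukbas(2020)]{Trosset2020}
Trosset, M.~W. and Buyukbas, G. (2020).
Rehabilitating Isomap: Euclidean representation of geodesic structure.
arXiv:2006.10858.

\end{thebibliography}

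\end{document}
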